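\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tent}{\operatorname{tent}}

\title{Exponential Lower Bounds for Mixed Linear Regression\\ with Binary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $k$ linear regressions with Gaussian covariates can be learned in time polynomial in $k$ and the dimension $d$. We show that this fails when the covariates are independent random signs. Every statistical query algorithm then has complexity $2^{\Omega(k)}$ if it reaches expected conditional Wasserstein error $c/k$, or total variation error $c$, for an absolute constant $c>0$. The bound holds without noise, for balanced weights, and for components that are separated at every input. It is tight in dimension $d=\Theta(k)$. We also prove that mixed linear regression on the cube exactly encodes every one-hidden-layer network with small integer weights and arbitrary bounded activations. It follows that learning equally weighted mixtures, even improperly, is as hard as learning parity with noise, and that it has statistical query complexity $d^{k^{\Omega(1)}}$ for large $d$. Among bounded i.i.d.\ designs with an intercept, the exponent of $d$ must grow with $k$ exactly when the coordinates take two values.
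\end{abstract}

\section{Introduction}

Mixed Linear Regression (MLR) describes labeled data from a population with hidden groups. Each response is a linear function of the covariates, chosen at random from $k$ unknown functions. In applications the covariates are often binary: they record a treatment, a purchase or the presence of a mutation. Most of the theory assumes instead that they are Gaussian. Under that assumption, a long line of work has recently produced an algorithm that is polynomial in $d$, $k$ and the inverse error \citep{cao}.

\citet{wmlr} proposed an approach that needs only bounded covariates. Their Wasserstein Mixed Linear Regression (WMLR) algorithm applies gradient descent ascent to a dual form of the expected Wasserstein distance between the true and fitted conditional laws. They show that their restricted dual is accurate when the component of a sample can be identified with small Bayes error. They prove convergence to a stationary point, and global optimality for two symmetric components under an alignment condition. This leaves open whether the objective can be minimized efficiently for general $k$, by WMLR or by any other method.

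In this paper, we answer the question negatively. The hard design is the uniform distribution on $\{-1,1\}^d$, which is bounded, isotropic and sub-Gaussian and has independent coordinates. The model is correctly specified, polynomially many samples suffice for the hard instances, and the learner may output any conditional distribution.

The starting point can be seen with two bits. For every $(z_1,z_2)\in\{0,1\}^2$, the three affine functions
\[
2-2z_1,\qquad 1+z_1-z_2,\qquad z_1+z_2
\]
take the values $0,1,2$ in some order. Their uniform mixture therefore has a response that is independent of the input. We show that every integer affine function on the cube can be completed in this way. The completed mixture is a background that reveals nothing about the function. Raising and lowering its weights then produces \emph{signed} combinations of regressions, and signed combinations can cancel everything that an efficient learner could detect.

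The paper makes four contributions.
\begin{enumerate}
\item We encode one-hidden-layer networks with small integer weights exactly as mixtures of polynomially many regressions (Theorem~\ref{thm:sim}).
\item We prove a tight statistical query lower bound of $2^{\Omega(k)}$ for balanced, separated mixtures, and a bound of $2^{\Omega(\sqrt k)}$ for equal weights (Theorem~\ref{thm:exp}).
\item We rule out all polynomial-time learners, assuming the hardness of either learning parity with noise or learning with errors (Theorem~\ref{thm:crypto}).
\item We show that the exponent of $d$ in the statistical query complexity must grow polynomially with $k$, and we determine the i.i.d.\ designs for which it is unbounded (Theorems~\ref{thm:dim} and~\ref{thm:dich}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Algorithms for Gaussian Covariates}
The dependence on $k$ is exponential in \citet{liliang}, subexponential in \citet{cls} and quasi-polynomial in \citet{dk20}. \citet{dk25} obtain polynomial time at a constant noise level. \citet{cao} learn every such mixture to total variation error $\epsilon$ in time $\poly(d,k,1/\epsilon)$, at any noise level and without separation. Theorem~\ref{thm:crypto} shows that this guarantee does not extend to sub-Gaussian product designs.

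\paragraph{Algorithms for Other Covariates}
The moment method of \citet{chaganty} allows general designs under which the monomials of each low degree are linearly independent. This fails on the cube, where $x_\ell^2=1$. The same degeneracy is a known obstacle to identifiability in phase retrieval \citep{krahmer}. Our results show that it also makes prediction hard, although prediction does not require identifiability. \citet{kong} and \citet{jain} use batches of samples that share a component, the latter under weak assumptions on the design. Our lower bounds do not apply to batches.

\paragraph{Lower Bounds for Mixtures}
\citet{yi} prove that fitting two regressions exactly to a worst-case data set is NP-hard. This does not preclude learning the conditional law, which for $k=2$ can be done by polynomial regression. Statistical--computational gaps are known for sparse regressors \citep{brennan,arpino}. Superpolynomial statistical query bounds are known for list-decodable regression \citep{dkpps} and for mixtures of linear classifiers \citep{dks}. Closest in spirit is the $d^{\Omega(\sqrt k)}$ bound of \citet{chenmoitra} for mixtures of product distributions on the cube, which also hides a high-order interaction in a positive mixture. We know of no published exponential lower bound for learning the law of an MLR model with a common design.

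\paragraph{Techniques}
The permutations in Lemma~\ref{lem:perm} arise by dealing from either end of a deck, as in the Gilbreath principle \citep{diaconis}. What we use is that each entry is an affine function of the choices. The counting step in Lemma~\ref{lem:sel} is the pigeonhole construction of small sets with equal X-rays in discrete tomography \citep{alpers}. Polynomials with coefficients in $\{0,\pm1\}$ that are tiny on an arc appear in \citet{borwein} and in trace reconstruction \citep{nazarov}. The passage from small correlations to query bounds follows \citet{bfjkmr}, and the bit decomposition in Theorem~\ref{thm:crypto} is standard \citep{blmr}.

\subsection{Notation}
We write $W_r$ for the $r$-Wasserstein distance on $\R$. For a finitely supported $g:\Z\to\R$, let $\widehat g(\theta)=\sum_v g(v)e^{i\theta v}$ and $\|g\|^2=\sum_v g(v)^2$. Let $\tent(t)=\max\{0,1-|t|\}$. For an integer $H\ge3$, we put
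\[
A=A(H)=\lceil 8H\log_2H\rceil .
\]

\section{Problem Formulation}\label{sec:form}

A sample $(x,y)$ is generated by
\begin{equation}\label{eq:model}
y=\beta_J^\top x+\sigma\xi,\qquad x\sim p_x,\quad \mathbb P(J=j)=w_j\ \ (1\le j\le k),\quad \xi\sim\mathcal N(0,1),
\end{equation}
where $x,J,\xi$ are independent. We normalize so that $|\beta_j^\top x|\le1$ on the support of $p_x$. The learner knows $p_x$, $k$ and $\sigma\in[0,1]$. Except in Theorem~\ref{thm:dich}, $p_x$ is uniform on $\{-1,1\}^d$. The mixture is \emph{balanced} if every $w_j$ lies in $[\frac1{2k},\frac3{2k}]$. It has \emph{equal weights} if every $w_j=1/k$, which is the model of \citet{wmlr}. As in that model, regressors may coincide unless we state that they are separated.

Let $P_x$ be the law of $y$ given $x$. A hypothesis is an arbitrary family of laws $\widehat P_x$ on $\R$, and its errors are
\[
\cW_r=\E_x\,W_r(P_x,\widehat P_x),\qquad \TV=\E_x\,d_{\TV}(P_x,\widehat P_x).
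\]
The WMLR objective is $\cW_2$. Since $\cW_2\ge\cW_1$, it suffices to prove lower bounds for $\cW_1$. We call a hypothesis \emph{$\epsilon$-accurate} if $\min\{\cW_1,\TV\}\le\epsilon$. For any $B$-Lipschitz functions $T_x:\R\to[-1,1]$, the triangle inequality gives
\begin{equation}\label{eq:test}
\E_x\Bigl|\int T_x\,d\widehat P_x-\sum_jw_jT_x(\beta_j^\top x)\Bigr|\le B\sigma+\min\{B\,\cW_1,\ 2\,\TV\}.
\end{equation}

Our unconditional bounds concern the following model of \citet{kearns}.

\begin{definition}
A \emph{statistical query} (SQ) learner with tolerance $\tau$ adaptively chooses functions $Q(x,y)\in[-1,1]$. For each one, an oracle returns a number within $\tau$ of $\E\,Q(x,y)$. The learner may be randomized and may use unlimited computation. Its complexity is the larger of $1/\tau$ and the number of queries.
\end{definition}

This is the usual idealization of algorithms that use the data only through averages, such as EM, gradient EM, moment methods and WMLR. For general algorithms we use a standard cryptographic assumption.

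\begin{definition}\label{def:lwe}
Let $q=q(n)\ge2$ be a power of two with $q\le\poly(n)$. Let $\chi$ be a symmetric law on $\Z_q$ with $\rho:=\E_{e\sim\chi}\cos(2\pi e/q)\ge\frac12$. For a uniform secret $s\in\Z_q^n$, a \emph{planted} sample is $(u,\langle u,s\rangle+e)$, with $u$ uniform in $\Z_q^n$ and $e\sim\chi$. A \emph{null} sample is uniform in $\Z_q^{n+1}$. We say that $\mathrm{LWE}(q,\chi)$ is \emph{hard} if no family of polynomial-size circuits distinguishes independent planted samples from null samples with advantage $\frac12$ for all large $n$.
\end{definition}

For $q=2$ this is learning parity with noise (LPN) at a noise rate of at most $1/4$ \citep{bkw}. For larger $q$ and Gaussian errors it is learning with errors \citep{regev}.

\section{Hiding a Function in a Mixture of Regressions}\label{sec:hide}

It is convenient to work with affine functions of bits. An \emph{affine mixture of height $M$} consists of weights $w_j$ and affine functions $f_j:\{0,1\}^n\to\{0,\dots,M-1\}$. Its conditional law is $\mu_z=\sum_jw_j\delta_{f_j(z)}$.

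Such a mixture gives an instance of \eqref{eq:model} in every dimension $d\ge n+1$. Write $x=(x_0,\dots,x_{d-1})$ and $z_\ell=(1+x_0x_\ell)/2$ for $1\le\ell\le n$. Then $z=z(x)$ is uniform on $\{0,1\}^n$ and independent of $x_0$. Since $x_0z_\ell=(x_0+x_\ell)/2$, there are vectors $\beta_j$ with
\begin{equation}\label{eq:lift}
\beta_j^\top x=x_0f_j(z)/M .
\end{equation}
We call this MLR model the \emph{lift} of the affine mixture. It has no intercepts and satisfies $|\beta_j^\top x|\le1$.

\subsection{Affine Permutations}

\begin{lemma}\label{lem:perm}
Let $h:\{0,1\}^n\to\{0,\dots,H\}$ be affine, and let $W\ge1$ be an integer. There are affine functions $\pi_1,\dots,\pi_H$ such that, for every $z$, the list
\[
\pi_1(z),\ \dots,\ \pi_H(z),\quad h(z),\ h(z)+1,\ \dots,\ h(z)+W-1
\]
is a permutation of $0,1,\dots,W+H-1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:perm}.
\end{proof}

The functions $h+v$ form a window that slides with $z$, and the functions $\pi_i$ occupy exactly the positions outside it. We can therefore write an arbitrary pattern on the window.

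Let $K=W+H$, and let $g:\Z\to[-1,1]$ be supported on $\{0,\dots,W-1\}$. For each $b\in\{0,1\}$, give the function $2\pi_i+b$ weight $\frac1{2K}$, and give the function $2(h+v)+b$ weight $\frac{1+(-1)^bg(v)}{2K}$. This \emph{window mixture} has $k=2K$ components and height $k$. By Lemma~\ref{lem:perm},
\begin{equation}\label{eq:window}
\mu_z(2a+b)=\frac{1+(-1)^b\,g(a-h(z))}{2K},\qquad 0\le a<K,\quad b\in\{0,1\}.
\end{equation}
We will choose $g$ with almost no low frequencies. The law then depends on $h$ essentially only through rapidly oscillating functions $e^{i\theta h(z)}$, which behave like parities. This gives the bound $2^{\Omega(k)}$.

\subsection{Exact Simulation of One-Hidden-Layer Networks}

A reduction must generate samples without knowing $h$, so it needs a pattern that does not move with $h(z)$. We obtain one by superposing windows that slide at different speeds $\alpha h$. Their patterns come from the following polynomial.

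\begin{lemma}\label{lem:sel}
Let $H\ge3$. There is an integer polynomial $R(t,X)=\sum_{\alpha,v}R_{\alpha,v}X^\alpha t^v$, supported on $0<\alpha<2A$ and $2A^2<v<6A^2$, such that $|R_{\alpha,v}|\le A^3$ and
\[
R(t,1)\not\equiv0,\qquad R(t,t^r)\equiv0\quad\text{for all integers }r\text{ with }0<|r|\le H.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sel}.
\end{proof}

The product $\prod_{0<|r|\le H}(X-t^r)$ has the same vanishing property, but its coefficients are exponentially large. The small coefficients in Lemma~\ref{lem:sel} give a signal of inverse polynomial size and allow equal weights.

\begin{theorem}\label{thm:sim}
Let $H\ge3$ and $K=8A^2$. There are a function $\Gamma:\{0,\dots,K-1\}\to[-1,1]$ with $\sum_a\Gamma(a)=0$ and a point $a^*$ with $|\Gamma(a^*)|\ge1/(2A^5)$, both depending only on $H$, with the following property. Let
\[
F(z)=\frac1m\sum_{i=1}^m\phi_i(h_i(z)),
\]
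where the $h_i:\{0,1\}^n\to\{0,\dots,H\}$ are affine and the $\phi_i:\{0,\dots,H\}\to[-1,1]$ are arbitrary.
\begin{enumerate}
\item[(i)] There is a balanced affine mixture of height $K$ with $k=16mA^3$ components such that
\begin{equation}\label{eq:sim}
\mu_z(a)=\frac1K\Bigl(1+\frac12F(z)\Gamma(a)\Bigr)\qquad\text{for all }z\text{ and }0\le a<K.
\end{equation}
\item[(ii)] If every $\phi_i$ takes values in $\{-1,0,1\}$, then \eqref{eq:sim} is also realized with equal weights and $k=32mA^7$.
\item[(iii)] Let $\widehat P$ be $\epsilon$-accurate for the lift. Draw $\hat y\sim\widehat P_x$, and put
\[
Y=\frac{2}{\Gamma(a^*)}\bigl(K\tent(Kx_0\hat y-a^*)-1\bigr),\qquad \widetilde F(x)=\E[Y\mid x].
\]
Then $|Y|\le32A^7$ and $\E_x|\widetilde F(x)-F(z)|\le256A^9(\epsilon+\sigma)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sim}.
\end{proof}

The number of components does not depend on $n$, and \eqref{eq:sim} holds at every point of the cube. For $m=1$ and either value of $k$, we record that
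\begin{equation}\label{eq:eighth}
\epsilon,\sigma\le k^{-3}\quad\Longrightarrow\quad256A^9(\epsilon+\sigma)\le\tfrac18 .
\end{equation}

\section{Lower Bounds for MLR}\label{sec:lower}

We first use the window mixture to bound the dependence on $k$. We then use the exact simulation to treat general algorithms and the dependence on $d$.

\subsection{Exponential Dependence on the Number of Components}

\begin{theorem}\label{thm:exp}
Let $d\ge n+1$, and consider either of the following classes of targets:
\begin{enumerate}
\item[(a)] balanced mixtures with $k=8n$ such that $|\beta_i^\top x-\beta_j^\top x|\ge1/k$ for all $x$ and all $i\ne j$;
\item[(b)] mixtures with equal weights and $k=412n^2$.
\end{enumerate}
Fix $\sigma\in[0,10^{-4}/k]$. For every SQ learner that makes at most $2^{n/20}$ queries of tolerance $2^{-n/20}$, there are a target in the class and a valid oracle such that
\[
\cW_2\ge\cW_1>10^{-4}/k\qquad\text{and}\qquad\TV>10^{-4}
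\]
with probability $1-2^{-\Omega(n)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

A learner can tabulate the conditional distribution function at all $2^d$ inputs with SQ complexity $2^d\poly(k)$. Hence, for $d=n+1$, the complexity of reaching Wasserstein error $10^{-4}/k$ in class (a) is $2^{\Theta(k)}$. The obstacle is computational. The proof uses only $2^{O(k)}$ targets, so minimum distance estimation learns them to total variation error $\delta$ from $O(k/\delta^2)$ samples \citep{devroye}.

\begin{remark}
In class (a), assigning a sample to the nearest regression function errs with probability at most $\exp(-1/(8k^2\sigma^2))$, and never errs if $\sigma=0$. The Bayes error in the approximation theorem of \citet{wmlr} can thus be made arbitrarily small without making the objective easier to minimize.
\end{remark}

\subsection{Hardness for General Algorithms}

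Here the learner receives i.i.d.\ samples and outputs a randomized circuit that samples from $\widehat P_x$ on input $x$.

\begin{theorem}\label{thm:crypto}
Fix noise levels $\sigma=\sigma(k)\in[0,k^{-3}]$. If $\mathrm{LWE}(q,\chi)$ is hard for some $q,\chi$ as in Definition~\ref{def:lwe}, then no $\poly(d,k)$-time algorithm finds a $k^{-3}$-accurate hypothesis with probability $2/3$ for every balanced mixture. If LPN is hard, the same holds for mixtures with equal weights.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:crypto}.
\end{proof}

The reduction takes $\Gamma$ as advice, which is why Definition~\ref{def:lwe} refers to circuits. Its overhead is polynomial. If the assumption holds against circuits of size $2^{n^c}$ for some $c>0$, then learning therefore takes time $2^{k^{\Omega(1)}}$.

\subsection{Dependence on the Dimension}

With Gaussian covariates, a second moment reveals the span of the regressors and reduces the dimension to $k$. On the cube, no SQ algorithm can confine the cost of large $k$ to a factor that is independent of $d$.

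\begin{theorem}\label{thm:dim}
Let $H\ge3$, $d\ge H^2+1$ and $D=\binom{d-1}{H}\ge(d-1)^{H/2}$. Consider balanced mixtures with $k=16A^3$, or equal weights with $k=32A^7$, and fix $\sigma\le k^{-3}$. For every SQ learner that makes at most $D^{1/4}$ queries of tolerance $D^{-1/4}$, there are a target and a valid oracle for which its output is $k^{-3}$-accurate with probability at most $2D^{-1/4}$. This remains true if the queries may be functions of $(x,y,P_x)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dim}.
\end{proof}

The complexity is thus $d^{\Omega(k^{1/3}/\log k)}$ for balanced mixtures and $d^{\Omega(k^{1/7}/\log k)}$ for equal weights. A query that sees $P_x$ can solve the one-dimensional transport problem at $x$ exactly. The bound therefore covers gradient methods on the Wasserstein objective even when they are given the optimal discriminator.

Our last result identifies the i.i.d.\ designs with this behavior. Its positive half is the usual reduction of dimension.

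\begin{theorem}\label{thm:dich}
Let $\lambda$ be a compactly supported law on $\R$ that is not a point mass. Let $x=(1,x_1,\dots,x_{d-1})$ with independent $x_\ell\sim\lambda$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are a function $f$, a constant $C$ and an SQ learner of complexity $f(k,\epsilon)\,d^C$ that reaches $\cW_1\le\epsilon$ with probability $2/3$ for every model \eqref{eq:model}.
\item[(ii)] The support of $\lambda$ has at least three points.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dich}.
\end{proof}

\begin{remark}[Federated learning]
\citet{wmlr} consider two federated scenarios. If each sample has its own latent component, the pooled data are i.i.d.\ and all our bounds apply. If the samples of an agent share one component, our bounds do not apply. Two such samples from the cube give $\E[yy'xx'^\top]=\sum_jw_j\beta_j\beta_j^\top$, including the diagonal entries that a single sample conceals.
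\end{remark}

\begin{remark}[Scope]
The results concern the conditional law, which is what the Wasserstein objective measures. The regressors of the hard instances are not all identifiable, because the functions $\pi_i$ in Lemma~\ref{lem:perm} are not unique. We do not know whether stably identifiable mixtures on the cube are hard. The optimal exponents in Theorem~\ref{thm:exp}(b) and Theorem~\ref{thm:dim} also remain open.
\end{remark}

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proof of Lemma \ref{lem:perm}}\label{app:perm}

Since $h$ is integer-valued on the cube, its coefficients $c_\ell$ are integers, and
\[
h(z)=\min h+\sum_{c_\ell>0}c_\ell z_\ell+\sum_{c_\ell<0}|c_\ell|(1-z_\ell),\qquad \min h+\sum_\ell|c_\ell|=\max h\le H.
\]
We can therefore write $h=b_1+\dots+b_H$, where each $b_i$ is one of the functions $0$, $1$, $z_\ell$ or $1-z_\ell$. Put $S_i=b_1+\dots+b_i$ and $S_0=0$, and define
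\[
\pi_i=S_{i-1}+(1-b_i)(W+H-i).
\]
The factor $W+H-i$ does not depend on $z$, so $\pi_i$ is affine.

Fix $z$, and let $I_i$ be the integer interval $[S_i,\ S_i+W+H-i-1]$. If $b_i=1$, then $\pi_i$ is the left endpoint of $I_{i-1}$. If $b_i=0$, it is the right endpoint. In both cases $I_i=I_{i-1}\setminus\{\pi_i\}$. The lemma follows because $I_0=[0,W+H-1]$ and $I_H=[h,h+W-1]$. \qed

\section{Proof of Lemma \ref{lem:sel}}\label{app:sel}

For $H\ge3$ we have $H+1\le A$ and $A+1<H^4$. Hence $2H\log_2(A+1)<A$.

\paragraph{Vanishing on one side.}
There are $2^{A^3}$ polynomials with coefficients in $\{0,1\}$ on the monomials $X^\alpha t^v$ with $0\le\alpha<A$ and $0\le v<A^2$. Substituting $X=t^r$ with $1\le r\le H$ gives a polynomial in $t$ of degree less than $2A^2$, with coefficients in $\{0,\dots,A\}$. The number of possible $H$-tuples of substitutions is at most
\[
(A+1)^{2A^2H}<2^{A^3}.
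\]
Two distinct polynomials thus give the same tuple. Their difference $U$ is nonzero, has coefficients in $\{0,\pm1\}$, and satisfies $U(t,t^r)\equiv0$ for $1\le r\le H$.

\paragraph{Moving to the end of the run of zeros.}
As a polynomial in $X$ over the field $\mathbb Q(t)$, $U$ has fewer than $A$ roots. There is therefore a least integer $j\ge0$ with $U(t,t^{-j})\not\equiv0$, and $j<A$. Put $V(t,X)=U(t,t^{-j}X)$. Then $V(t,1)\not\equiv0$. For $1\le r\le H$ we have $-j<r-j\le H$, so $V(t,t^r)\equiv0$. The Laurent polynomial $V$ has at most $A^3$ terms, each with coefficient $\pm1$. Its exponents of $t$ lie in $(-A^2,A^2)$.

\paragraph{Vanishing on both sides.}
Define
\[
R(t,X)=t^{4A^2}X^A\,V(t,X)\,V(t,X^{-1}).
\]
At $X=t^r$ with $0<|r|\le H$, one of the last two factors vanishes. Also $R(t,1)=t^{4A^2}V(t,1)^2\not\equiv0$. The exponents of $X$ lie in $(0,2A)$ and those of $t$ in $(2A^2,6A^2)$. Each coefficient is a sum of at most $A^3$ terms equal to $\pm1$. \qed

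\section{Proof of Theorem \ref{thm:sim}}\label{app:sim}

Take $R$ from Lemma~\ref{lem:sel}. Write $R(t,1)=\sum_aG_at^a$ and put $\Gamma(a)=G_a/(2A^5)$. The $G_a$ are integers, not all zero, and vanish outside $\{0,\dots,K-1\}$. They satisfy $|G_a|\le2A^4$. Setting $t=1$ in $R(t,t)\equiv0$ gives $\sum_aG_a=0$. Thus $\Gamma$ has the stated properties, with $a^*$ any point where $G_{a^*}\neq0$.

For (i) and (ii) it suffices to treat one unit $F=\phi(h)$, since we can then average the $m$ mixtures. For $0\le\alpha<2A$, define
\[
g_\alpha(v)=\sum_{r=0}^H\phi(r)\,R_{\alpha,\,v+\alpha r}.
\]
Here $0\le\alpha r<2A^2$, so $g_\alpha$ is supported on $0\le v<6A^2$. Moreover $|g_\alpha|\le(H+1)A^3\le A^4$. For $h\in\{0,\dots,H\}$, Lemma~\ref{lem:sel} gives
\[
\sum_{\alpha,v}g_\alpha(v)\,t^{v+\alpha h}=\sum_{r=0}^H\phi(r)\,R(t,t^{h-r})=\phi(h)\,R(t,1).
\]
Comparing coefficients of $t^a$, we obtain
\begin{equation}\label{eq:select}
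\sum_\alpha g_\alpha(a-\alpha h)=\phi(h)\,G_a .
\end{equation}

For each $\alpha$, the affine function $\alpha h$ takes values in $\{0,\dots,2A^2\}$. Apply Lemma~\ref{lem:perm} to it, with $2A^2$ in place of $H$ and with $W=6A^2$. This gives $K$ affine functions whose values are always a permutation of $0,\dots,K-1$. Assign the weights
\[
\frac1{16A^3}\quad\text{to each }\pi_i,\qquad\qquad\frac1{16A^3}\Bigl(1+\frac{g_\alpha(v)}{2A^4}\Bigr)\quad\text{to }\alpha h+v .
\]
Over all $\alpha$ there are $2AK=16A^3$ functions, with weights between $\frac12$ and $\frac32$ times $1/(16A^3)$. For each $\alpha$ and $z$, exactly one of them takes the value $a$. By \eqref{eq:select},
\[
\mu_z(a)=\frac1{16A^3}\Bigl(2A+\frac{\phi(h(z))\,G_a}{2A^4}\Bigr)=\frac1K\Bigl(1+\frac12\phi(h(z))\,\Gamma(a)\Bigr).
\]
Summing over $a$ shows that the weights add up to one. This proves (i).

If $\phi$ is integer-valued, then so is every $g_\alpha$. All weights are then multiples of $1/(32A^7)$, and repeating each function accordingly proves (ii).

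For (iii), note first that $|Y|\le4A^5K=32A^7$. The function $T_x(y)=\tent(Kx_0y-a^*)$ is $K$-Lipschitz, and $\sum_jw_jT_x(\beta_j^\top x)=\mu_z(a^*)$ by \eqref{eq:lift}. By \eqref{eq:sim},
\[
\widetilde F(x)-F(z)=\frac{2K}{\Gamma(a^*)}\Bigl(\int T_x\,d\widehat P_x-\mu_z(a^*)\Bigr).
\]
Inequality \eqref{eq:test} now gives $\E|\widetilde F-F|\le4A^5K^2(\epsilon+\sigma)=256A^9(\epsilon+\sigma)$. \qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

Let $L\ge2$ be an integer, and let $c$ be uniform on $\{0,\dots,L-1\}^n$. The target $P^c$ is the lift of the window mixture \eqref{eq:window} with $h(z)=\langle c,z\rangle$. The parameters $L$, $W$, $H\ge n(L-1)$ and $g$ will not depend on $c$. For a real function $\psi(x,a)$ supported on $0\le a<K$, put
\[
\Delta_c(\psi)=\E_x\sum_a\psi(x,a)\,g(a-\langle c,z\rangle).
\]

\paragraph{Step 1: a fixed test has small correlation.}
We claim that
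\begin{equation}\label{eq:corr}
\E_c\,\Delta_c(\psi)^2\le\Lambda\;\E_x\sum_a\psi(x,a)^2,\qquad
\Lambda:=\max\Bigl\{\sup_{|\theta|\le\pi/L}|\widehat g(\theta)|^2,\ W^2(7/8)^n\Bigr\}.
\end{equation}
Replacing $\psi$ by its conditional mean given $z$ preserves the left side and does not increase the right side. We may thus assume $\psi=\psi(z,a)$. Let $u_\theta(z)=\sum_a\psi(z,a)e^{i\theta a}$. Parseval's identity and Jensen's inequality give
\[
\Delta_c(\psi)^2=\Bigl|\int_{-\pi}^{\pi}\widehat g(\theta)\,\E_z\bigl[\overline{u_\theta(z)}e^{i\theta\langle c,z\rangle}\bigr]\frac{d\theta}{2\pi}\Bigr|^2
\le\int_{-\pi}^{\pi}|\widehat g(\theta)|^2\,\Bigl|\E_z\bigl[\overline{u_\theta(z)}e^{i\theta\langle c,z\rangle}\bigr]\Bigr|^2\frac{d\theta}{2\pi}.
\]
Let $\omega=\frac1L\sum_{j=0}^{L-1}e^{i\theta j}$. The matrix $(\E_ce^{i\theta\langle c,z-z'\rangle})_{z,z'}$ is the $n$-th tensor power of $\bigl(\begin{smallmatrix}1&\bar\omega\\ \omega&1\end{smallmatrix}\bigr)$, so its norm is $(1+|\omega|)^n$. Hence
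\[
\E_c\Bigl|\E_z\bigl[\overline{u_\theta(z)}e^{i\theta\langle c,z\rangle}\bigr]\Bigr|^2\le\Bigl(\frac{1+|\omega|}2\Bigr)^n\E_z|u_\theta(z)|^2 .
\]
We always have $|\omega|\le1$ and $|\widehat g|\le W$. For $\pi/L\le|\theta|\le\pi$,
\[
|\omega|\le\frac1{L\sin(\pi/(2L))}\le\frac1{\sqrt2},\qquad\text{so}\qquad\frac{1+|\omega|}2\le\frac78 .
\]
Integrating over $\theta$ and applying Parseval's identity again proves \eqref{eq:corr}.

\paragraph{Step 2: choice of the pattern.}
In both cases we arrange, for large $n$, that
\begin{equation}\label{eq:pattern}
\Lambda=O(n^4)\,(7/8)^n\qquad\text{and}\qquad\|g\|^2/K\ge1/400 .
\end{equation}

For (a), take $L=2$, $H=n$ and $W=3n$, so that $k=2K=8n$. Define $\varphi$ and $g$ by
\[
\sum_v\varphi(v)t^v=(1+t+\dots+t^{2n-1})\Bigl(\frac{1+t}2\Bigr)^n,\qquad g(v)=\tfrac12(-1)^v\varphi(v).
\]
Then $0\le\varphi\le1$, and $\varphi(v)=1$ for $n\le v<2n$. Thus $\|g\|^2/K\ge1/16$. Also $|\widehat g(\theta)|\le n|\sin(\theta/2)|^n$, which is at most $n2^{-n/2}$ for $|\theta|\le\pi/2$. This gives \eqref{eq:pattern}. The mixture is balanced because $|g|\le\frac12$. At every $x$, the values $\beta_j^\top x$ are a permutation of $x_0i/k$, $0\le i<k$, so they are separated by $1/k$.

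For (b), take $L=200n$, $H=200n^2$ and $W=6n^2$, so that $k=412n^2$. Associate with each $S\subseteq\{0,\dots,W-1\}$ the vector
\[
\Bigl(\sum_{v\in S}(v/W)^r\Bigr)_{0\le r<n}\in[0,W]^n .
\]
Cover $[0,W]^n$ by cubes of side $4^{-n}$. For large $n$, at most $(W4^n+1)^n\le2^{W/2}$ cubes are needed. Some cube therefore contains the vectors of at least $2^{W/2}$ sets. A Hamming ball of radius $W/10$ has at most $2^{0.47W}$ points, so two of these sets, $S$ and $S'$, differ in more than $W/10$ places. Let $g=\mathbf 1_S-\mathbf 1_{S'}$. Then $\|g\|^2/K\ge0.6/206>1/400$.

If $|\theta|\le\pi/L$, then $|W\theta|\le n/10$. Taylor's theorem gives
\[
|\widehat g(\theta)|\le\sum_{r<n}\frac{|W\theta|^r}{r!}\,4^{-n}+W\frac{|W\theta|^n}{n!}\le e^{n/10}4^{-n}+W(e/10)^n\le(W+1)\,3^{-n}.
\]
This gives \eqref{eq:pattern}. Since $g$ takes values in $\{0,\pm1\}$, every weight is $0$, $1/k$ or $2/k$. Deleting and repeating components yields exactly $k$ equal weights.

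\paragraph{Step 3: the queries reveal nothing.}
Let $P^{\mathrm{null}}$ be the law obtained with $g=0$. By \eqref{eq:window}, it does not depend on $c$. For a query $Q$, let $\bar Q(x,i)=\E_\xi Q(x,x_0i/k+\sigma\xi)$. Then
\[
\E_{P^c}Q-\E_{P^{\mathrm{null}}}Q=\Delta_c(\psi),\qquad\psi(x,a)=\frac{\bar Q(x,2a)-\bar Q(x,2a+1)}{2K}\quad(0\le a<K),
\]
and $\sum_a\psi(x,a)^2\le1$.

The oracle answers $\E_{P^{\mathrm{null}}}Q$ whenever this is within $\tau=2^{-n/20}$ of the truth, and answers exactly otherwise. Fix the learner's random bits, and consider the run in which every answer is the null expectation. The queries of this run and its output $\widehat P$ do not depend on $c$. By \eqref{eq:corr}, Markov's inequality and a union bound, the actual run differs from it with probability at most $2^{3n/20}\Lambda$ over $c$.

\paragraph{Step 4: a fixed hypothesis is rarely accurate.}
Put $\kappa_{x,a}(y)=\tent(kx_0y-2a)-\tent(kx_0y-2a-1)$ for $0\le a<K$, and let
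\[
T_x(y)=\sum_{a=0}^{K-1}g(a-\langle c,z\rangle)\,\kappa_{x,a}(y).
\]
This function linearly interpolates values in $[-1,1]$ on the grid $\Z/k$. It is thus bounded by $1$ and $2k$-Lipschitz. By \eqref{eq:window}, $\sum_jw_jT_x(\beta_j^\top x)=\|g\|^2/K\ge1/400$. On the other hand,
\[
\E_x\int T_x\,d\widehat P_x=\Delta_c(\psi^*),\qquad\psi^*(x,a)=\int\kappa_{x,a}\,d\widehat P_x .
\]
The function $\psi^*$ does not depend on $c$. The integer translates of $\tent$ sum to one, so $\sum_a|\psi^*(x,a)|\le1$ and hence $\sum_a\psi^*(x,a)^2\le1$.

If $\widehat P$ satisfies $\cW_1\le10^{-4}/k$ or $\TV\le10^{-4}$ for the target $P^c$, then \eqref{eq:test} gives
\[
\Delta_c(\psi^*)\ge\tfrac1{400}-4\cdot10^{-4}>\tfrac1{500}.
\]
By \eqref{eq:corr}, this has probability at most $500^2\Lambda$ over $c$.

The learner therefore succeeds with probability at most $(2^{3n/20}+500^2)\Lambda$, over $c$ and its random bits. This is $2^{-\Omega(n)}$, because $\log_2(8/7)>0.19>3/20$. By averaging, the same bound holds for some fixed $c$. \qed

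\section{Proof of Theorem \ref{thm:crypto}}\label{app:crypto}

Suppose that such a learner exists. We build a distinguisher for samples $(u,u')\in\Z_q^n\times\Z_q$.

Let $z\in\{0,1\}^{n'}$, with $n'=n\log_2q$, list the binary digits of $u$, so that $u_i=\sum_j2^jz_{i,j}$. Since $q$ is a power of two, $z$ is uniform. Let $c_{i,j}\in\{0,\dots,q-1\}$ be the residue of $2^js_i$. Then $h(z)=\langle c,z\rangle$ is congruent to $\langle u,s\rangle$ modulo $q$ and takes values in $\{0,\dots,H\}$, where $H=n'q$. Apply Theorem~\ref{thm:sim} with $m=1$ to
\[
F(z)=\cos(2\pi h(z)/q).
\]
We obtain a balanced mixture with $k=\poly(n)$ components in dimension $d=n'+1$. If $q=2$, the activation takes the values $\pm1$, and we use the version with equal weights. In either case $\E F^2=\frac12+\frac12\E_u\cos(4\pi\langle u,s\rangle/q)\ge\frac12$, because a character has mean $0$ or $1$.

\paragraph{Generating MLR samples.}
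Given $(u,u')$, put $\zeta=\cos(2\pi u'/q)$. Draw a uniform sign $x_0$ and set $x_\ell=x_0(2z_\ell-1)$. Draw $a\in\{0,\dots,K-1\}$ with probabilities
\[
\frac1K\Bigl(1+\frac{\zeta}{2\rho}\,\Gamma(a)\Bigr),
\]
and set $y=x_0a/K+\sigma\xi$. These probabilities are valid because $\rho\ge\frac12$, $|\Gamma|\le1$ and $\sum_a\Gamma(a)=0$. The procedure does not use $s$.

In the planted case, the symmetry of $\chi$ gives $\E[\zeta\mid x]=\rho F(z)$. The law of $a$ given $x$ is then exactly \eqref{eq:sim}. Thus $(x,y)$ is a sample from the lift.

\paragraph{Testing the hypothesis.}
Run the learner on these samples, stopping it at its time bound. If it does not return a valid sampler, answer ``null''. Otherwise take fresh samples $(u,u')$. For each, form $x$ and $\zeta$ as above, draw $\hat y\sim\widehat P_x$, and compute $Y$ as in Theorem~\ref{thm:sim}(iii).

In the null case, $\zeta$ has mean zero and is independent of $Y$, so $\E[\zeta Y]=0$ for every hypothesis. In the planted case, the hypothesis is $k^{-3}$-accurate with probability at least $2/3$. On that event, Theorem~\ref{thm:sim}(iii) and \eqref{eq:eighth} give
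\[
\E[\zeta Y]=\rho\,\E[F\widetilde F]\ge\tfrac12\bigl(\tfrac12-\tfrac18\bigr)=\tfrac3{16}.
\]
Since $|\zeta Y|\le32A^7$, an average over $O(A^{14})$ samples separates the two cases with error probability at most $0.01$. The advantage is at least $\frac23\cdot0.99-0.01>0.6$.

The distinguisher has polynomial size and uses $\Gamma$, $\rho$ and $\sigma$ as advice. Carrying out the sampling with polynomially many bits changes the law of the digits read by the learner by a negligible amount, and the random bits can be fixed by averaging. This contradicts the hardness of $\mathrm{LWE}(q,\chi)$. \qed

\section{Proof of Theorem \ref{thm:dim}}\label{app:dim}

Let $n=d-1$. For each $S\subseteq\{1,\dots,n\}$ of size $H$, let $F_S(z)=(-1)^{\sum_{\ell\in S}z_\ell}$. The targets are the lifts of the $D$ mixtures that Theorem~\ref{thm:sim} assigns to these functions. We use only the following two facts, which hold here with $\kappa=1$.
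\begin{enumerate}
\item[(F1)] The $F_S$ are orthogonal, $|F_S|\le1$, and $\E F_S^2=\kappa$.
\item[(F2)] For every query $Q$, there are functions $\psi_0,\psi_1$ that do not depend on $S$, with $|\psi_1|\le1$ and $\E[Q\mid x]=\psi_0(x)+\psi_1(x)F_S(z)$.
\end{enumerate}
For ordinary queries, (F2) follows from \eqref{eq:sim}. It also holds for queries that see $P_x$, because $P_x$ is determined by $x_0$ and the sign $F_S(z)$.

By (F1) and Bessel's inequality,
\begin{equation}\label{eq:bessel}
\sum_S\bigl(\E[\psi F_S]\bigr)^2\le\kappa\le1\qquad\text{whenever }|\psi|\le1 .
\end{equation}
Choose $S$ uniformly. The oracle answers $\E\psi_0$ whenever this is valid, and answers exactly otherwise. Fix the learner's random bits, and consider the run in which every answer is $\E\psi_0$. By \eqref{eq:bessel}, each of these answers is invalid with probability at most $1/(D\tau^2)=D^{-1/2}$. The actual run thus differs from this run with probability at most $D^{-1/4}$.

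Let $\widehat P$ be the output of this run, and let $\psi$ be its function $\widetilde F$ clipped to $[-1,1]$. Neither depends on $S$. Suppose that $256A^9(\epsilon+\sigma)\le\kappa/2$. If $\widehat P$ is $\epsilon$-accurate for $S$, then $\E|\psi-F_S|\le\kappa/2$ by Theorem~\ref{thm:sim}(iii), and so $\E[\psi F_S]\ge\kappa/2$. By \eqref{eq:bessel}, this holds for at most $4/\kappa$ sets $S$. Averaging over the random bits, we find a target for which the success probability is at most
\begin{equation}\label{eq:success}
D^{-1/4}+\frac4{\kappa D}.
\end{equation}
For $\kappa=1$ and $\epsilon=k^{-3}$, the condition on $\epsilon+\sigma$ holds by \eqref{eq:eighth}. Since $D\ge27$, the bound \eqref{eq:success} is at most $2D^{-1/4}$. \qed

\section{Proof of Theorem \ref{thm:dich}}\label{app:dich}

Because the design contains an intercept, we may apply an invertible affine map to $\lambda$.

\paragraph{Two support points.}
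We may take $z_\ell=x_\ell\sim\mathrm{Bernoulli}(p)$ with $0<p<1$. Every affine mixture is then an MLR model through \eqref{eq:lift} with $x_0=1$. Theorem~\ref{thm:sim} applies unchanged, since its proof does not use the law of $x$. For $|S|=H$ and $h=\sum_{\ell\in S}z_\ell$, let
\[
F_S(z)=\prod_{\ell\in S}(z_\ell-p)=(1-p)^{h}(-p)^{H-h}.
\]
These are functions of $h$. They satisfy (F1) with $\kappa=(p(1-p))^H$, and (F2) for ordinary queries. Take $\sigma=0$, $k=16A^3$ and $\epsilon=\kappa/(512A^9)$, none of which depends on $d$. By \eqref{eq:success}, for fixed $H$ and large $d$, a successful learner has complexity greater than $\binom{d-1}{H}^{1/4}$. Choosing $H>4C$ contradicts (i).

\paragraph{At least three support points.}
Normalize $\lambda$ to have mean zero and variance one, and assume $\epsilon\le1$. Write $\beta_j=(v_j,\gamma_j)$, so that $v_j^2+\|\gamma_j\|^2=\E(\beta_j^\top x)^2\le1$. Let $\Sigma=\sum_jw_j\gamma_j\gamma_j^\top$. Let $p_2$ be the monic quadratic that is orthogonal to all affine functions in $L^2(\lambda)$. Its norm is positive, because a quadratic cannot vanish at three points. By independence,
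\[
\E[y^2x_\ell x_{\ell'}]=2\Sigma_{\ell\ell'}\quad(\ell\ne\ell'),\qquad\E[y^2p_2(x_\ell)]=\|p_2\|^2_{L^2(\lambda)}\,\Sigma_{\ell\ell}.
\]
Since $\E y^4=O(1)$, we may truncate $y^2$ at a polynomial level. We thus obtain a symmetric $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|_{\mathrm{op}}\le\eta$ at SQ complexity $\poly(d,1/\eta)$.

Let $\Pi$ project onto the top $k$ eigenvectors of $\widehat\Sigma$, or onto the whole space if $k\ge d-1$. As $\Sigma$ has rank at most $k$, Weyl's inequality gives $(I-\Pi)\Sigma(I-\Pi)\preceq2\eta I$. This matrix also has rank at most $k$, so taking its trace gives
\[
\sum_jw_j\|(I-\Pi)\gamma_j\|^2\le2k\eta .
\]
Set $\delta=\epsilon^3$ and $\eta=\delta^2/(2k)$. Form all mixtures whose regressors lie in a $\delta$-net of the unit ball of $\R\oplus\operatorname{range}\Pi$ and whose weights lie in a $\delta$-net of the simplex in $\ell_1$. There are $(3k/\delta)^{O(k^2)}$ such candidates.

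Add independent $\mathcal N(0,\epsilon^2)$ noise to the response, in the target and in every candidate. Two Gaussians with a common standard deviation of at least $\epsilon$ and means $a,a'$ are within $|a-a'|/\epsilon$ in total variation. Hence some smoothed candidate is within $O(\delta/\epsilon)=O(\epsilon^2)$ of the smoothed target.

The minimum distance estimator \citep[Chapter~6]{devroye} queries, for each pair of candidates, the probability that the first density exceeds the second. With tolerance $\tau$, its total variation error is at most three times that of the best candidate, plus $2\tau$. With $\tau=\epsilon^2$, it returns a smoothed candidate with error $O(\epsilon^2)$. Both smoothed laws have the same design and satisfy $\E y^2\le3$. A maximal coupling at each $x$ and the Cauchy--Schwarz inequality then give $\cW_1=O(\epsilon)$. Removing the added noise costs at most $2\epsilon$, and rescaling $\epsilon$ proves (i). \qed

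\end{document}
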